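# The Limits of Detecting False Confessions in List Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combining a list experiment with a direct question sharpens prevalence estimates, provided that nobody falsely confesses. Aronow, Coppock, Crawford, and Green proposed a placebo test of this condition. We determine how far that test can be improved, maintaining the standard list experiment assumptions and equal assignment probabilities. If false confessors may have arbitrary control counts, its one-sided version is already locally maximin at every control distribution with full support. Under an overlap condition, which independence implies, it is not. With $N$ confessors and a fixed number $J$ of control items, the smallest share of false confessors detectable uniformly over control distributions is then of order $N^{-2^J/(2^{J+1}-1)}$. We derive the exact limiting maximin power, and finite-sample bounds of matching order for every $J$. Finally, suppose that overlap holds with a fixed constant and that moment conditions hold. An estimator based on $n$ subjects can then agree asymptotically with the combined estimator when there are no false confessions, and remain uniformly root-$n$ consistent when there are, if and only if $2^J=o(\log n)$.

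## 1 Introduction

In a list experiment, control subjects report how many of $J$ innocuous items apply to them, and treated subjects report on the same list with a sensitive item added. The difference in means estimates the prevalence of the sensitive behavior, but it is noisy. Aronow, Coppock, Crawford, and Green (2015, henceforth ACCG) reduce the noise by also asking a direct question. They take confessors at their word and use the list only for the remaining subjects. In their first study, this lowers the estimated variance by 14% to 67%.

The gain rests on Monotonicity, the assumption that no confession is false. ACCG's Placebo Test I checks whether the difference in means among confessors equals one. Like the estimator it protects, this test has resolution of order $n^{-1/2}$. It can therefore miss violations that bias the estimator by a non-negligible part of its standard error. ACCG observe that one could compare entire distributions instead. We ask how much any test could gain.

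The answer depends on whether false confessors can avoid the bottom of the list. A treated confessor who reports zero contradicts the assumptions outright. For such reports to be rare, a control count of zero must be rare. But then a few false confessors with a control count of one produce a visible excess, so that count must be rare too, and so on. Each step up the list relaxes the constraint only by a square root, and a short list runs out of steps.

We formalize this argument and obtain four results. First, without a restriction on false confessors, the one-sided Placebo Test I is locally unimprovable at control distributions with full support. Second, under an overlap condition and for fixed $J$, we find the exact limiting maximin power. The detectable share is polynomially smaller than the sampling error. Third, under overlap, we determine the order of the required sample size for every $J$. It is governed by the iteration $x\mapsto x^2+c$. Fourth, under overlap and moment conditions, we characterize when Monotonicity can be dropped at no asymptotic cost. Estimators that use a consistent pretest to imitate a restricted estimator ordinarily have unbounded normalized error (Leeb and Pötscher 2005). Short lists are an exception.

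Earlier work on list experiment diagnostics has concentrated on constructing tests (Blair and Imai 2012; An and Liu 2020; Diaz 2024) and on the power of comparisons of means (Blair, Coppock, and Moor 2020). Closest to our question are the simulations of ACCG and of Hatz and Randahl (2024), who document the placebo test's limited power and the bias of combined estimation when Monotonicity fails. We know of no earlier lower bound for this problem. Under independence, it is a two-sample mixture problem of the kind studied by Conover and Salsburg (1988) and Huang (2020). Huang's detection boundaries concern fixed continuous distributions, whereas we take the worst case over all distributions of a bounded count. Our proofs use Le Cam's two-point method and the duality between Hellinger affinity and testing (Le Cam 1986; Goldenshluger, Juditsky, and Nemirovski 2015).

## 2 Setting and Assumptions

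We observe $n$ independent subjects from a population. Let $X_i\in\{0,1\}$ be the sensitive behavior, $Y_i\in\{0,1\}$ the direct answer, and $W_i\in\{0,\dots,J\}$ the control count, where $J\ge1$. The data are $Y_i$, the treatment indicator $Z_i$, and the list response $V_i$. The following two assumptions hold throughout.

**Assumption 1 (No Liars and No Design Effects).** $V_i=W_i+X_iZ_i$.

**Assumption 2 (Treatment Independence).** $Z_i$ is independent of $(W_i,X_i,Y_i)$, and $\Pr[Z_i=1]=1/2$.

Let $\nu=\Pr[Y_i=1]$, $\varepsilon=\Pr[X_i=0\mid Y_i=1]$, and $\theta=\Pr[X_i=1\mid Y_i=0]$. The prevalence is $\mu=\nu(1-\varepsilon)+(1-\nu)\theta$, and Monotonicity says that $\varepsilon=0$. Write $\overline V_{z,y}$ for the mean response of subjects with $Z_i=z$ and $Y_i=y$, and define
$$\hat\theta=\overline V_{1,0}-\overline V_{0,0},\qquad \hat\varepsilon=1-(\overline V_{1,1}-\overline V_{0,1}),\qquad \hat\mu=\overline Y+(1-\overline Y)\hat\theta .$$
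ACCG's combined estimator $\hat\mu$ has asymptotic bias $\nu\varepsilon$. Placebo Test I is the Wald test based on $\hat\varepsilon$.

Until Section 4 we work with the confessors alone, conditioning on their number $N$. Put $\xi_i=2Z_i-1$ and $U_i=V_i-Z_i$, and let
$$f_k=\Pr[W_i=k\mid Y_i=1],\qquad a_k=\Pr[W_i=k,X_i=0\mid Y_i=1].$$
Any distribution $f$ and any $0\le a_k\le f_k$ are possible, and $\sum_k a_k=\varepsilon$. The law of $U_i$ is $f$ under control and
$$g_k=f_k-a_k+a_{k+1},\qquad -1\le k\le J,$$
under treatment, where $f_{-1}=a_{-1}=a_{J+1}=0$. Under Monotonicity, the $\xi_i$ are fair signs independent of the $U_i$.

**Assumption 3 (Overlap).** For a given $\kappa\in(0,1]$, $a_k\ge\kappa\varepsilon f_k$ for all $k$.

That is, the rate of false confession at each control count is at least $\kappa$ times the overall rate. The case $\kappa=1$ is independence. The assumption leaves $f$ unrestricted and holds automatically under Monotonicity. Let $\mathcal A(\eta,\kappa)$ be the set of confessor laws that satisfy it and have $\varepsilon\ge\eta$.

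We now define the quantity that governs the problem. For $t\in(0,1]$, let $\Lambda_J(t)$ be the value of $\lambda>0$ for which
$$x_J=-\tfrac12,\qquad x_{k-1}=x_k+x_k^2+\lambda\quad(k=J,\dots,0)\tag{1}$$
ends at $x_{-1}=1/t$. The numbers $\hat x_k=x_k+\frac12$ form the orbit of $0$ under $x\mapsto x^2+c$, with $c=\lambda+\frac14$. Hence $x_{-1}$ is continuous, increasing and unbounded in $\lambda$, and is negative at $\lambda=0$. So $\Lambda_J(t)$ is well defined and decreases in $t$. We write $\delta=2^{-J}$.

**Lemma 1.** *We have $t^{-\delta}-\frac54\le\Lambda_J(t)\le t^{-\delta}+\frac14$. If $t\le\frac12$ and $D=J-\log_2\log(1/t)\to\infty$, then $\Lambda_J(t)\sim\pi^2/D^2$.*

*Proof.* Let $\lambda=\Lambda_J(t)$. If $x_{J-1}=\lambda-\frac14\ge0$, then $x_{k-1}\ge x_k^2$ for $k<J$, which gives the upper bound. For $k<J$ we have $\hat x_k\ge c$, so $\hat x_{k-1}+1\le(\hat x_k+1)^2$. This gives the lower bound.

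Now let $D\to\infty$, so that $t^{-\delta}\to1$ and eventually $\lambda\le2$. Let $j$ be the number of steps that (1) takes to reach $[2,\infty)$. It arrives in $[2,8]$, and afterwards $x_k^2\le x_{k-1}\le2x_k^2$. Thus $j=D+O(1)$. Every step has length at least $\lambda$, so $\lambda\to0$.

It remains to show that $j\sqrt\lambda\to\pi$. This is Boll's observation on the Mandelbrot set (see Klebanoff 2001), and we include a proof. Fix $\zeta\in(0,\frac14)$ and let $\lambda\le\zeta^2$. Only $O(\zeta^{-2})$ of the $j$ steps start outside $(-\zeta,\zeta)$. The others tile an interval that contains $[-\zeta/2,\zeta]$ and lies in $[-\zeta,2\zeta]$. On such a step, of length $\ell=x_k^2+\lambda$, every point $v$ satisfies $|v^2+\lambda-\ell|\le3\zeta\ell$. The number of these steps is therefore within a factor $1\pm3\zeta$ of $\int dv/(v^2+\lambda)\sim\pi/\sqrt\lambda$. ∎

Given $\eta$ and $\kappa$, set $t=\kappa\eta$ and define
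$$u(k)=tx_k,\qquad I=\kappa\eta^2\Lambda_J(\kappa\eta).$$
The score $u$ is decreasing, with $u(-1)=1$ and $|u(k)|\le\sqrt t$ for $k\ge0$. Its signal dominates its noise whatever $f$ may be.

**Lemma 2.** *Under every law in $\mathcal A(\eta,\kappa)$,*
$$2\,\mathrm E[\xi u(U)]\ge I+\mathrm E[u(W)^2]\qquad\text{and}\qquad \mathrm E[u(U)^2]\le4\,\mathrm E[\xi u(U)].$$

*Proof.* By (1),
$$2\,\mathrm E[\xi u(U)]=\sum_ka_k\{u(k-1)-u(k)\}=t\sum_ka_k\{\Lambda_J(t)+x_k^2\}.$$
The first claim follows from $\sum a_k\ge\eta$ and $a_k\ge tf_k$. Since $u$ is decreasing and at most one,
$$\mathrm E[u(U)^2]=\mathrm E[u(W)^2]+\tfrac12\sum_ka_k\{u(k-1)^2-u(k)^2\}\le \mathrm E[u(W)^2]+2\,\mathrm E[\xi u(U)].$$
The second claim now follows from the first. ∎

## 3 Placebo Tests

Fix $\alpha\in(0,\frac12)$ and let $z=\Phi^{-1}(1-\alpha)$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $\varepsilon=0$. All propositions are proved in the Appendix.

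### 3.1 Without Overlap

**Proposition 1.** *Fix $J$ and a control distribution $f$ with all $f_k>0$ and variance $\sigma^2$. Consider sequences of alternatives with this $f$ and $\varepsilon=2\sigma h/\sqrt N$, where $h>0$. The one-sided Placebo Test I has limiting power $\Phi(h-z)$ against every such sequence. Against one such sequence, this is the largest limiting power of any test that has asymptotic level $\alpha$ along all null laws converging to $f$.*

A uniform local improvement therefore requires some restriction on false confessors.

### 3.2 Lists of Fixed Length

Let $M=2^J$ and $\omega_k=2^k/(M-1)$ for $0\le k<J$. With $0/0=0$, define
$$T_k=\frac{\sum_{i:U_i=k}\xi_i}{\sqrt{\#\{i:U_i=k\}}},\qquad L=\sum_{k=0}^{J-1}\sqrt{\omega_k}\,T_k .$$
Let $\alpha_N=2(J+1)e^{-(\log N)^2/2}$, and take $N$ large enough that $\alpha_N<\alpha$. The *weighted cell test* rejects if any of the following occurs:

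1. some $U_i=-1$;
2. $\max_{0\le k\le J}|T_k|>\log N$;
3. $L$ exceeds the $1-\alpha+\alpha_N$ quantile of its distribution when the $\xi_i$ are redrawn as fair signs.

By Hoeffding's inequality, the test has level $\alpha$. It does not depend on $\eta$ or $\kappa$.

**Proposition 2.** *Fix $J\ge1$ and $\kappa\in(0,1]$, and suppose that $N\kappa^{1-\delta}\eta^{2-\delta}\to A\in(0,\infty)$ as $N\to\infty$. The largest power that a level-$\alpha$ test can guarantee over $\mathcal A(\eta,\kappa)$ converges to*
$$1-\sup_{p>0}e^{-p}\,\Phi\big(z-m_A(p)\big),\qquad m_A(p)=\sqrt{M-1}\left[\frac{(A/M)^M}{2p}\right]^{\frac1{2(M-1)}}.\tag{2}$$
*The weighted cell test attains this limit.*

The limit tends to $\alpha$ as $A\to0$ and to one as $A\to\infty$. The detection boundary is therefore
$$\eta\asymp N^{-2^J/(2^{J+1}-1)}.$$
For one, two and three control items it is $N^{-2/3}$, $N^{-4/7}$ and $N^{-8/15}$. In (2), $p$ is the expected number of outright contradictions. The least favorable population balances them against a Gaussian signal $m_A(p)$ in the other cells.

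### 3.3 Lists of Any Length

Convergence in Proposition 2 is slow when $J$ is large, so we also give finite-sample bounds. Let $N^*$ be the smallest number of confessors for which some level-$\alpha$ test has power at least $1-\beta$ throughout $\mathcal A(\eta,\kappa)$.

**Proposition 3.** *For all $J\ge1$, $\eta\in(0,\frac12]$, $\kappa\in(0,1]$ and $0<\beta\le\alpha\le\frac15$,*
$$\frac{2(1-\eta)^{3/2}\log\frac{1-2\alpha}{2\beta}}{\eta^2\Lambda_J(\eta)}\le N^*\le\left\lceil\frac{2(1+\sqrt\eta)\big(\sqrt{\log(1/\alpha)}+\sqrt{\log(1/\beta)}\big)^2}{\kappa\eta^2\Lambda_J(\kappa\eta)}\right\rceil .$$

For fixed $\alpha$, $\beta$ and $\kappa$, the bounds have the same order, uniformly in $J$ and $\eta$. For $\kappa=1$ and fixed $\alpha$, the constants match as well:
$$N^*\sim\frac{2\log(1/\beta)}{\eta^2\Lambda_J(\eta)}\qquad\text{as }\eta,\beta\to0,\text{ uniformly in }J.$$
By Lemma 1, there is a transition at $J\approx\log_2\log(1/\eta)$. Well below it, $N^*$ scales as $\eta^{-(2-\delta)}$. Well above it, $N^*$ scales as $\eta^{-2}\{J-\log_2\log(1/\eta)\}^2$.

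## 4 Estimation and Inference

We now return to all $n$ subjects and allow $J=J_n$ and $\kappa=\kappa_n$ to vary.

**Assumption 4 (Non-degenerate Distributions).** For a fixed $c_0\in(0,\frac1{10}]$, we have $c_0\le\nu\le1-c_0$, $\mathrm{Var}[W_i\mid Y_i=0]\ge c_0$, and $\mathrm E[(W_i-\mathrm E[W_i\mid Y_i])^4\mid Y_i]\le1/c_0$.

Let $\mathcal P_n$ be the set of laws satisfying Assumptions 1–4, and let $\mathcal P_n^0$ be the subset satisfying Monotonicity. Define
$$\Gamma_n=\kappa_n\big(\sqrt n/\kappa_n\big)^{2^{-J_n}} .$$
When $\Gamma_n\ge1$, construct $u$ and $I$ from $\kappa_n$ and $\eta_n=\Gamma_n^{-1/4}n^{-1/2}$. Put $\tau=\sqrt{nI}$ and
$$S=\frac{\sum_iY_i\xi_iu(U_i)}{\sqrt{\tau\{\tau+\sum_iY_iu(U_i)^2\}}},\qquad w=\min\{1,(S-1)_+\},\qquad \tilde\mu=\hat\mu-w\overline Y\hat\varepsilon .$$
At $w=0$ this is the combined estimator. At $w=1$ it is the difference in means post-stratified on the direct answer, which does not need Monotonicity. Using the usual two-sample variance estimates for $\hat\theta$ and $\hat\varepsilon$, let
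$$\widehat{\mathrm{Var}}[\tilde\mu]=(1-w\hat\varepsilon-\hat\theta)^2\frac{\overline Y(1-\overline Y)}n+(1-\overline Y)^2\,\widehat{\mathrm{Var}}[\hat\theta]+w^2\overline Y^2\,\widehat{\mathrm{Var}}[\hat\varepsilon].$$

**Proposition 4.** *(a) Suppose that $\Gamma_n\to\infty$. Then $\Pr[w=0]\to1$ uniformly over $\mathcal P_n^0$. Uniformly over $\mathcal P_n$, we have $\tilde\mu-\mu=O_P(n^{-1/2})$ and*
$$(\tilde\mu-\mu)\big/\sqrt{\widehat{\mathrm{Var}}[\tilde\mu]}\Rightarrow\mathrm N(0,1).$$

*(b) Suppose that $\Gamma_n\not\to\infty$. Let $\mu^*$ be any estimator with $\sqrt n(\mu^*-\hat\mu)\to0$ in probability, uniformly over $\mathcal P_n^0$. Then for every $B$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal P_n}\ \Pr[\sqrt n(\mu^*-\mu)>B]=1.$$

In case (a), the researcher keeps ACCG's entire efficiency gain when Monotonicity holds, and has valid Wald intervals when it fails. For fixed $\kappa$, the condition $\Gamma_n\to\infty$ is equivalent to $2^{J_n}=o(\log n)$. For fixed $J$, the overlap constant need not be known, since $\kappa_n=1/\log n$ eventually covers every fixed $\kappa>0$. Without Overlap, the conclusion of (b) holds for every $J$, as one sees by taking $\kappa_n=n^{-1/2}$.

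## 5 Numerical Illustration

ACCG simulate Binomial$(4,0.4)$ control counts. They find that Placebo Test I needs about 800 confessors to reach 80% power when 20% of confessions are false. With independent false confessions, each confessor has $U_i=-1$ with probability $0.5\times0.2\times0.6^4=0.01296$. Rejecting on that event alone gives 80% power with 124 confessors.

Good lists, however, are designed to make extreme counts rare (Glynn 2013). Proposition 3 covers every such design. Table 1 gives the constant it requires.

**Table 1: Values of $\Lambda_J(\eta)$**

| | $J=3$ | $J=4$ | $J=5$ |
|---|---|---|---|
| $\eta=0.10$ | 0.58 | 0.36 | 0.25 |
| $\eta=0.01$ | 1.04 | 0.57 | 0.36 |

Take $J=4$, $\kappa=1$, $\eta=0.01$ and $\alpha=\beta=0.05$. No test can guarantee the required power with 76,000 confessors, and the test constructed in the proof of Proposition 3 does so with 465,000. When $f$ is uniform on $\{0,4\}$, the normal approximation for the one-sided Placebo Test I calls for about 1.7 million.

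## 6 Discussion

Under Overlap, a short list exposes false confessions before they become numerous enough to matter asymptotically. The testing results also apply to two related problems. A truthful confessor who omits the sensitive item from the count generates the same data as a false confessor. Among subjects who answer "No," the identity $J-V_i=(J-W_i)-X_iZ_i$ puts withholders in the role of false confessors. With Overlap restated accordingly, Propositions 1–3 therefore also give the limits of testing for withholding.

The results have three limitations. First, Overlap is a substantive assumption, and it excludes violations that occur only at the ceiling of the list. Second, inattentive responses violate Assumption 1 and can trigger rejection, especially through the event $U_i=-1$. Third, $\Gamma_n$ grows slowly: it equals $n^{1/32}$ when $J=4$ and $\kappa=1$. Proposition 4 identifies what is asymptotically possible, but it does not guarantee coverage at typical survey sizes.

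## Appendix: Proofs

For $0\le k\le J$, write
$$q_k=\frac{f_k+g_k}2,\qquad \Delta_k=\frac{g_k-f_k}{g_k+f_k},\qquad d_k=\sqrt{Nq_k}\,\Delta_k=\frac{\sqrt N(a_{k+1}-a_k)}{2\sqrt{q_k}} .$$
Let $p_N=Na_0/2$ be the expected number of confessors with $U_i=-1$.

**Lemma 3.** *Suppose that a sequence of alternatives has $p_N\to p<\infty$, $\max_k|\Delta_k|\to0$ and $\sum_kd_k^2\to m^2$, where $0<m<\infty$. Let $Q$ be the null law with control distribution $q_k/(1-a_0/2)$. If tests $\varphi$ satisfy $\limsup\mathrm E_Q\varphi\le\alpha$, their acceptance probability under the alternatives is at least $e^{-p}\Phi(z-m)-o(1)$.*

*Proof.* On the support of $Q$, the likelihood ratio is $R=(1-a_0/2)^N\prod_i(1+\xi_i\Delta_{U_i})$. By a second-order expansion of its logarithm and Lindeberg's theorem, $R\Rightarrow\exp(-p+mG-m^2/2)$ under $Q$, with $G$ standard normal. Let $C=\exp(-p+mz-m^2/2)$. The acceptance probability is at least
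$$\mathrm E_Q[(1-\varphi)R]\ge\mathrm E_Q\min(R,C)-C\,\mathrm E_Q\varphi,$$
and $\mathrm E_Q\min(R,C)\to e^{-p}\Phi(z-m)+C\alpha$. ∎

### Proof of Proposition 1

Along any of the stated sequences $g\to f$, so $\sqrt N(\hat\varepsilon-\varepsilon)\Rightarrow\mathrm N(0,4\sigma^2)$ and the variance estimate is consistent. This gives the power of Placebo Test I.

For the bound, let $\bar w$ be the mean of $f$ and take
$$a_k=\varepsilon\sigma^{-2}\sum_{j\ge k}(j-\bar w)f_j .$$
These numbers are nonnegative, sum to $\varepsilon$, and are at most $f_k$ for large $N$. Moreover, $a_0=0$ and $g_k=f_k\{1-\varepsilon(k-\bar w)/\sigma^2\}$. Hence $\max_k|\Delta_k|\to0$ and $\sum_k d_k^2\to h^2$. Apply Lemma 3 with $p=0$. ∎

### Proof of Proposition 2

Let $t=\kappa\eta$. Then $Nt\eta\sim At^\delta$ and $\log N=t^{o(1)}$. For any positive $b_0,\dots,b_J$,
$$\prod_{k<J}\left(\frac{b_{k+1}^2}{4\omega_kb_k}\right)^{\omega_k}=(M-1)\left[\frac{(b_J/M)^M}{b_0}\right]^{1/(M-1)}.\tag{3}$$
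Indeed, the powers of $b_k$ telescope, and the constant follows from $\sum\omega_k=1$ and $\sum k\omega_k=JM/(M-1)-2$.

*No test does better.* Fix $p>0$ and let $m=m_A(p)$. Define $b_0=2pt$ and $b_{k+1}=2m\sqrt{\omega_kb_k}$. Then $b_k\asymp t^{2^{-k}}$, and (3) gives $b_J=At^\delta$. For $k<J$, set
$$a_k=b_k/(Nt),\qquad f_k=a_k/t,$$
and choose $a_J$ and $f_J$ so that $\sum a_k=\eta$ and $\sum f_k=1$.

For $k<J$ we have $f_k\asymp t^{2^{-k}-\delta}\to0$. Also $a_J=\eta-t(1-f_J)\ge tf_J$. The law therefore belongs to $\mathcal A(\eta,\kappa)$ for large $N$, and $Nta_J\sim b_J$. For $k<J$,
$$\Delta_k\asymp t^{1-2^{-k-1}}\to0,\qquad d_k^2\sim\frac{b_{k+1}^2}{4b_k}=m^2\omega_k .$$
Finally, $\Delta_J\to0$, $d_J^2=O(N\eta^2)\to0$ and $p_N=p$. Apply Lemma 3 and take the supremum over $p$.

*The weighted cell test attains the bound.* Take any sequence of laws in $\mathcal A(\eta,\kappa)$. It suffices to bound the acceptance probability along subsequences.

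If $p_N\to\infty$, the first rule rejects with probability tending to one. The numerator of $T_k$ is $\sqrt{Nq_k}\{d_k+O_P(1)\}$ and its denominator is $O_P(\sqrt{Nq_k})$. So if some $|d_k|>(\log N)^2$, the second rule rejects with probability tending to one. We may thus assume that $p_N\to p<\infty$ and that all $|d_k|\le(\log N)^2$.

Put $b_k=Nta_k$. Overlap gives $q_k\le a_k/t+a_{k+1}$, and hence
$$(b_{k+1}-b_k)^2\le4d_k^2\,(b_k+tb_{k+1}).\tag{4}$$
It follows that $b_{k+1}\le2b_k+t^{o(1)}(\sqrt{b_k}+t)$. Since $b_0=2p_Nt$, induction gives $b_k\le t^{2^{-k}+o(1)}$ for all $k$. Since $\sum b_k\ge Nt\eta$, this forces
$$b_J\ge(A+o(1))\,t^\delta .$$

We now induct downwards. Suppose that $b_{k+1}=t^{2^{-k-1}+o(1)}$. The left side of (4) is then $t^{2^{-k}+o(1)}$, and $tb_{k+1}$ is smaller by a power of $t$. Hence $b_k=t^{2^{-k}+o(1)}$. Consequently, for every $k<J$,
$$d_k>0,\qquad d_k^2\ge(1-o(1))\frac{b_{k+1}^2}{4b_k},\qquad Nq_k\ge\frac{b_{k+1}}{2t}\ge t^{-1/2+o(1)}.$$
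The weighted arithmetic–geometric mean inequality and (3) give
$$\sum_{k<J}\sqrt{\omega_k}\,d_k\ge\prod_{k<J}(d_k^2/\omega_k)^{\omega_k/2}\ge(1-o(1))\,m_A(p_N).$$

The event that no $U_i$ equals $-1$ has limiting probability $e^{-p}$. Given this event, the observations remain independent, and the remaining cell probabilities are multiplied by $1+O(1/N)$. The expected cell sizes grow polynomially while the $d_k$ are at most polylogarithmic. By the multivariate Lindeberg theorem, $(T_k-d_k)_{k<J}$ therefore converges to a vector of independent standard normals. Because the cell sizes diverge, the critical value of $L$ converges in probability to $z$.

The acceptance probability is thus at most $e^{-p}\Phi(z-m_A(p))+o(1)$, where $m_A(0)=\infty$. ∎

### Proof of Proposition 3

*Lower bound.* Take (1) with $t=\eta$ and $\lambda=\Lambda_J(\eta)$. Define a probability distribution by
$$f_{k+1}=(1+2x_k)f_k,\qquad 0\le k\le J.$$
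This is consistent with $f_{J+1}=0$ because $x_J=-\frac12$. Let $a_k=\eta f_k$, so that the law lies in $\mathcal A(\eta,\kappa)$ for every $\kappa$. Then $g_{-1}=\eta f_0$, and $g_k=f_k(1+2\eta x_k)$ for $k\ge0$. Summation by parts gives
$$\lambda+\sum_{k\ge0} f_kx_k^2=\sum_{k\ge0} f_k(x_{k-1}-x_k)=\frac{f_0}\eta+2\sum_{k\ge0} f_kx_k^2,$$
so $\lambda=f_0/\eta+\sum f_kx_k^2$. Let $\rho=\sum\sqrt{f_kg_k}$. Since $1+2\eta x_k\ge1-\eta$,
$$2(1-\rho)=\eta f_0+\sum_{k\ge0}\frac{4\eta^2f_kx_k^2}{(1+\sqrt{1+2\eta x_k})^2}\le\frac{\eta^2\lambda}{\sqrt{1-\eta}} .$$
Lemma 1 gives $\lambda\le\eta^{-1/2}+\frac14$, so $1-\rho\le\eta$. Therefore
$$-\log\rho\le\frac{1-\rho}{\rho}\le\frac{\eta^2\lambda}{2(1-\eta)^{3/2}} .$$

Consider the null law with control distribution $\sqrt{f_kg_k}/\rho$. On its support, the likelihood ratio of the alternative is $\rho^N\prod_i(g_{U_i}/f_{U_i})^{\xi_i/2}$. By sign symmetry, this is at least $\rho^N$ with null probability at least $\frac12$. Every level-$\alpha$ test thus accepts with probability at least $(\frac12-\alpha)\rho^N$ under the alternative. Requiring this to be at most $\beta$ gives the bound.

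*Upper bound.* Let $t=\kappa\eta$, $\psi=1/(1+\sqrt t)$ and $y(k)=1-\psi u(k)$. Then $y>0$, and $y(k)\ge\psi$ for $k\ge0$. By Lemma 2, throughout $\mathcal A(\eta,\kappa)$,
$$\mathrm E[y(U)^\xi]=1+\frac{\psi^2}2\,\mathrm E\left[\frac{u(W)^2}{y(W)}\right]-\psi\,\mathrm E[\xi u(U)]\le1-\frac{\psi I}2 .\tag{5}$$
Write $\ell_\alpha=\sqrt{\log(1/\alpha)}$, define $\ell_\beta$ likewise, and let $r=\ell_\alpha/(\ell_\alpha+\ell_\beta)\le\frac12$. Reject when
$$\mathcal E=\prod_{i=1}^N\big\{r+(1-r)\,y(U_i)^{\xi_i}\big\}^{-r/(1-r)}\ge1/\alpha .$$

To check the level, let $F(x)=\{r+(1-r)e^{-x}\}^{-r/(1-r)}$. Then
$$F'(x)=r\{re^{(1-r)x}+(1-r)e^{-rx}\}^{-1/(1-r)} .$$
For $x\ge0$ we have $r\sinh((1-r)x)\ge(1-r)\sinh(rx)$, so $F'(x)\le F'(-x)$. Hence $F(x)+F(-x)\le2F(0)=2$. Under the null, this gives $\mathrm E[\mathcal E]\le1$, and Markov's inequality gives level $\alpha$.

Under an alternative, apply Markov's inequality to $\mathcal E^{-(1-r)/r}$ and use (5):
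$$\Pr[\mathcal E<1/\alpha]\le\exp\{\ell_\alpha\ell_\beta-(1-r)N\psi I/2\}.$$
This is at most $\beta$ once $N\psi I/2\ge(\ell_\alpha+\ell_\beta)^2$. ∎

### Proof of Proposition 4

*(a)* Take any sequence of laws in $\mathcal P_n$. By Lemma 1, $\tau^2\ge\Gamma_n^{-1/2}(\Gamma_n-\frac54)\to\infty$.

Let $m_n$ and $v_n$ be the expectations of $\sum Y_i\xi_iu(U_i)$ and $\sum Y_iu(U_i)^2$. Since $|u|\le1$, both sums have variance at most $v_n$. Therefore
$$S=s_n\{1+o_P(1)\}+o_P(1),\qquad s_n=\frac{m_n}{\sqrt{\tau(\tau+v_n)}} .$$
In particular, $w$ differs by $o_P(1)$ from the nonrandom number $\min\{1,(s_n-1)_+\}$.

If $\varepsilon=0$, then $s_n=0$, so $w=0$ with probability tending to one. If $\varepsilon\ge\eta_n$, Lemma 2 gives $m_n\ge c_0\tau^2/2$ and $m_n\ge v_n/4$. Then $s_n\ge c_0\sqrt\tau/4\to\infty$, so $w=1$ with probability tending to one. Since $\eta_n=o(n^{-1/2})$, in all cases $(1-w)\varepsilon=o_P(n^{-1/2})$.

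Now use the identity
$$\tilde\mu-\mu=(1-w\varepsilon-\theta)(\overline Y-\nu)+(1-\overline Y)(\hat\theta-\theta)-w\overline Y(\hat\varepsilon-\varepsilon)+(1-w)\nu\varepsilon .$$
The last term is negligible, and the coefficients of the three estimation errors are nonrandom up to $o_P(1)$. The influence functions of $\overline Y$, $\hat\theta$ and $\hat\varepsilon$ are uncorrelated, because the last two are centered within different strata of $Y$. By Assumption 4, they have bounded fourth moments, and the variance contributed by $\hat\theta$ is bounded away from zero. Lyapunov's theorem and consistency of the sample variances give both remaining claims. As the sequence of laws was arbitrary, the conclusions are uniform.

*(b)* Pass to a subsequence with $\Gamma_n\le C$. Fix $h,K\ge1$ and let
$$\varepsilon=h/\sqrt n,\qquad s=\kappa_n\varepsilon/K,\qquad \kappa'=\max(\kappa_n,s^\delta).$$
Take $n$ large enough that $\varepsilon\le\frac12$. For $k<J$, set
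$$a_k=\varepsilon\,4^{k-J}s^{2^{-k}-\delta},\qquad f_k=a_k/(\kappa'\varepsilon),$$
and choose $a_J$ and $f_J$ so that $\sum a_k=\varepsilon$ and $\sum f_k=1$.

For $k<J$ we have $2^{-k}\ge2\delta$, so $f_k\le4^{k-J}$. It follows that $f_J\ge\frac23$ and $\frac23\varepsilon\le a_J\le\varepsilon$, and that $f$ has fourth central moment below 10. Also $a_J=\varepsilon-\kappa'\varepsilon(1-f_J)\ge\kappa'\varepsilon f_J$, so Overlap holds. The $a_k$ are increasing and $\kappa_ns^{-\delta}\le C\sqrt K$. Hence
$$a_0\le\frac{C\varepsilon^2}{\sqrt K},\qquad \chi^2:=\sum_{k\ge0}\frac{(g_k-f_k)^2}{f_k}\le\varepsilon^2\kappa's^{-\delta}\sum_{k<J}4^{k+2-J}+\frac32\varepsilon^2=O(1/n).$$

Complete this to a law $P_n\in\mathcal P_n$ by taking $\nu=\frac12$ and, among subjects with $Y_i=0$, taking $X_i=0$ and $W_i\sim\text{Bernoulli}(\frac12)$. Let $Q_n\in\mathcal P_n^0$ be the same law with every $a_k$ replaced by zero.

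Under $P_n$, the sample leaves the support of $Q_n$ with probability at most $na_0/4$. On that support, the likelihood ratio has second moment at most $(1+\chi^2/4)^n=O(1)$ under $Q_n$. For the event $E=\{\sqrt n|\mu^*-\hat\mu|>1\}$, the Cauchy–Schwarz inequality gives
$$P_n(E)\le\frac{Ch^2}{4\sqrt K}+O\big(\sqrt{Q_n(E)}\big)=\frac{Ch^2}{4\sqrt K}+o(1).$$
Under $P_n$, we have $\sqrt n(\hat\mu-\mu)\Rightarrow\mathrm N(h/2,\,3/4)$. Along the subsequence, therefore,
$$\liminf P_n[\sqrt n(\mu^*-\mu)>B]\ge\Phi\left(\frac{h/2-B-1}{\sqrt{3/4}}\right)-\frac{Ch^2}{4\sqrt K}.$$
Letting $K\to\infty$ and then $h\to\infty$ completes the proof. ∎
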